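# Gaussian Equivalence for Self-Attention at Every Context Length: Bulk Spectrum and Sharp Temperature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence for the softmax attention matrix is known when the context length $n$ is proportional to the head dimension $d$ and the inverse temperature $\beta$ is fixed. Long-context models meet neither condition. For normalized random queries and keys, we determine the bulk singular value distribution at every temperature, assuming only that $n,d\to\infty$. Gaussian equivalence holds, simultaneously at all spectral scales, below
$$\beta_c=\tfrac12\sqrt{d\,n^{2/(d-1)}\big(n^{2/(d-1)}-1\big)},$$
and fails above it. The equivalent model has one Gaussian component for each degree of spherical harmonics and is solved by a scalar equation. At and above $\beta_c$ we obtain Marchenko–Pastur, heavy-tailed and Poisson limits. When $n$ is exponential in $d$, the Marchenko–Pastur law holds exactly between two classical bounds for spherical codes, and longer contexts produce a self-similar law with a power tail. The proof combines a fourth-moment inequality that is uniform in the harmonic degree with a linearization that is uniform in the scale.

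## 1 Introduction

Hayase, Collins and Karakida (2026) proved that a random softmax attention matrix has the same bulk singular values as a linear combination of its score matrix and independent Gaussian noise. Their theorem requires $n\asymp d$ and fixed $\beta$. They also gave heuristic arguments for a breakdown at $\beta\asymp\sqrt{\log n}$ and for a Poisson limit at very large $\beta$.

In practice, a head of dimension about $10^2$ may attend to $10^5$ tokens or more, and its temperature is often scaled with the context. The attention matrix then has $n^2$ entries but only about $2nd$ degrees of freedom. The linear score term has negligible rank, and the bulk may lie at an extremely small scale. It is not clear that any Gaussian model should describe it.

We show that no relation between $n$ and $d$ is needed. The context length may be polynomial, exponential or larger in $d$. Theorem 3.1 identifies the bulk for every limit of $\beta/\beta_c$ in $[0,\infty]$. In particular, it locates the end of Gaussian equivalence and proves the Poisson prediction for normalized queries and keys. The predicted order $\sqrt{\log n}$ is correct only when $d\gtrsim\log n$. For the original unnormalized model at fixed $\beta$, we extend the equivalence from $n\asymp d$ to all $n=\exp(o(\sqrt d\log d))$ (Theorem 3.4).

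There are two obstacles. First, the relevant harmonic degrees diverge, possibly much faster than $d$, and hypercontractivity loses a factor exponential in the degree. We replace it by a geometric inequality (Lemma 4.3) and a martingale argument based on rotation invariance (Lemma 4.5). Second, a positive fraction of the singular values can be arbitrarily large relative to the scale of interest. We therefore invert the large coefficients and count positive eigenvalues of a larger matrix.

### 1.1 Related Work

**Spectra of attention matrices.** Nait Saada, Naderi and Tanner (2025) studied a surrogate with independent weights. Hayase and Karakida (2026) extended the theorem of Hayase, Collins and Karakida to several heads by replacing whole rows with Gaussian rows. Jerschow (2026) excluded non-Perron outliers. Both of these results assume proportional dimensions and fixed temperature.

**Nonlinear random matrices.** For the proportional regime, see Cheng and Singer (2013), Pennington and Worah (2017), and Benigni and Péché (2021). The idea of replacing each harmonic degree by Gaussian features is the equivalence principle of Lu and Yau (2022), proved for $n\asymp d^k$. Dubova et al. (2023) and Hu, Lu and Misiakiewicz (2024) also work in this polynomial regime. The spherical estimates of Misiakiewicz and Saeed (2024) have degree-dependent constants. On the torus, Nordio, Chiasserini and Viterbo (2008) found the Marchenko–Pastur law for Vandermonde matrices in an iterated limit, with $d\to\infty$ last. Our comparison uses Lindeberg's method (Chatterjee, 2006) and the reduction to quadratic forms of Bai and Zhou (2008).

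**Scale of inverse temperature.** Giorlandino and Goldt (2025) derive the scale $\sqrt{\log n}$ from the random energy model. Bruno et al. (2026) find the scale $n^{2/(d-1)}$ for one attention row in fixed dimension. Lucibello and Mézard (2024) study retrieval among exponentially many patterns. For scalar sums of exponentials, Gaussian fluctuations end at half the freezing inverse temperature (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005), and $\beta_c$ is the analogue of that point. Above $\beta_c$ we use local convergence as in Bordenave et al. (2017), together with the tree-like behavior of high-dimensional geometric graphs familiar from Penrose (1996).

## 2 Preliminaries

Let $x_1,\dots,x_{2n}$ be independent with the uniform law $\sigma$ on $\mathbb S^{d-1}$. Define the $n\times n$ matrices
$$S_{ij}=\sqrt d\,\langle x_i,x_{n+j}\rangle,\qquad A=\operatorname{softmax}(\beta S),\qquad\beta>0 .$$
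For the orthonormal inputs of Hayase, Collins and Karakida, the queries and keys are independent $\mathcal N(0,I_d)$ vectors. Rescaling them to length $\sqrt d$, as in query–key normalization (Henry et al., 2020), gives our model.

Throughout, $n\to\infty$, $d=d(n)\to\infty$ and $\beta=\beta(n)$. We put
$$D=\min(d,\log n).$$
Positive constants $c,C$ do not depend on $n$. Convergence of random measures is weak convergence in probability.

The variable $T=\langle x_1,x_2\rangle$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. Let $J(t)=-\frac{d-1}2\log(1-t^2)$, and let $t(u)$ be its inverse on $[0,1)$. Then $dt^2\asymp\min(J(t),d)$, and for $t\ge0$,
$$\mathbb P(T\ge t)=\frac{c_d}{d-1}\int_{J(t)}^\infty\frac{e^{-u}}{t(u)}\,du\le\frac12e^{-J(t)}.\tag{2.1}$$
The inequality holds because $e^{J(t)}\mathbb P(T\ge t)$ is decreasing.

Let $\phi_l(x)\in\mathbb R^{N_l}$ list an orthonormal basis of the spherical harmonics of degree $l$. Then
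$$\langle\phi_l(x),\phi_l(x')\rangle=N_lP_l(\langle x,x'\rangle),\qquad |P_l|\le P_l(1)=1,$$
where $P_l$ is the Gegenbauer polynomial. The dimensions satisfy
$$\frac{N_{l+1}}{N_l}=\frac{2l+d}{2l+d-2}\cdot\frac{l+d-2}{l+1},\qquad N_{\le l}=\binom{l+d-1}{l}+\binom{l+d-2}{l-1}.\tag{2.2}$$
A *kernel* is a function $f=\sum_l\lambda_lN_lP_l$ with
$$\|f\|^2:=\mathbb Ef(T)^2=\sum_lN_l\lambda_l^2<\infty .$$
We call the $\lambda_l$ its *multipliers* and $\sum_{\lambda_l\ne0}N_l$ its *dimension*. Its matrix is $F_{ij}=f(\langle x_i,x_{n+j}\rangle)/n$.

The *attention kernel* is $f(t)=e^{\kappa t}/\mathbb Ee^{\kappa T}$ with $\kappa=\beta\sqrt d$. For this kernel, $A=\operatorname{diag}(Z_i)^{-1}F$, where $Z_i=\sum_jF_{ij}$. Its multipliers are the Bessel ratios $\lambda_l=I_{l+d/2-1}(\kappa)/I_{d/2-1}(\kappa)$. With $\mu=l+d/2-1$, the bounds of Amos (1974) read
$$\frac{\kappa}{\mu+1+\sqrt{(\mu+1)^2+\kappa^2}}\le\frac{\lambda_{l+1}}{\lambda_l}\le\frac{\kappa}{\mu+\sqrt{\mu^2+\kappa^2}}.\tag{2.3}$$
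Hence $\lambda_l$ is strictly decreasing and $\lambda_{l+1}/\lambda_l$ is nonincreasing.

**Definition 2.1.** For an $n\times n$ matrix $M$, let $\nu_M$ be the empirical law of its squared singular values, and put
$$g_M(t)=\frac1n\sum_{i=1}^n\frac{t^2}{t^2+s_i(M)^2}.$$
We write $M\simeq M'$ if $\sup_{t>0}|g_M(t)-g_{M'}(t)|\to0$ in probability.

By uniqueness of the Stieltjes transform, $M\simeq M'$ implies that $\nu_{M/t_n}$ and $\nu_{M'/t_n}$ have the same limits for **every** sequence of scales $t_n$.

Interlacing, Mirsky's inequality and the min–max principle give
$$|g_M(t)-g_{M'}(t)|\le\min\Big\{\frac{\operatorname{rank}(M-M')}n,\ \frac{\|M-M'\|_F}{t\sqrt n}\Big\},\qquad|g_{\Delta M}-g_M|\le\|\log\Delta\|\tag{2.4}$$
for positive diagonal $\Delta$. The last bound also holds for $M\Delta$.

## 3 Gaussian Equivalence

Let $\Xi_l,\Xi_l'$ be independent $n\times N_l$ standard Gaussian matrices. The Gaussian model of a kernel $f$ is
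$$G=\frac1n\sum_{l\ge0}\lambda_l\,\Xi_l\Xi_l'^\top .$$
Define $g(t)\in(0,1]$ by
$$g+\Psi(t/g)=1,\qquad\Psi(u)=\frac1n\sum_l\frac{N_l\lambda_l^2}{\lambda_l^2+u^2}.\tag{3.1}$$
The left side increases in $g$ with slope at least one. The solution is therefore unique, and it is continuous and nondecreasing in $t$.

We write MP for the Marchenko–Pastur law of ratio one. It corresponds to $\Psi(u)=u^{-2}$.

We also need a family of heavy-tailed laws. Let $X$ have i.i.d. entries with $\mathbb P(X_{ij}>x)=x^{-\alpha}$ for $x\ge1$. For $1\le\alpha<2$, let $\nu^{(\alpha)}$ be the limit of $\nu_{n^{-1/\alpha}X}$ (Belinschi, Dembo and Guionnet, 2009). For $0<\alpha<1$, let $\nu^{(\alpha)}$ be the limit for $X$ with each row divided by its sum (Bordenave et al., 2017). By those papers, these limits exist and have unbounded support.

Finally, set
$$\beta_c=\tfrac12\sqrt{d\,\varrho(\varrho-1)},\qquad\varrho=n^{2/(d-1)}.$$

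**Theorem 3.1.** *Let $n,d\to\infty$ at arbitrary rates, and let $\beta/\beta_c\to b\in[0,\infty]$. Let $G$ and $g$ be those of the attention kernel.*

1. *If $b<1$, then $A\simeq G$, and $\sup_{t>0}|g_A(t)-g(t)|\to0$ in probability.*
2. *If $b=1$, then $\nu_{A/t_n}\to\mathrm{MP}$ for some deterministic $t_n$.*
3. *If $1<b<\infty$, then $\nu_{A/t_n}\to\nu^{(2/b)}$ for some deterministic $t_n$. One can take $t_n=1$ when $b>2$.*
4. *If $b=\infty$, then $\nu_A\to\mathrm{Poisson}(1)$.*

*For $b\ge1$, the law $\nu_{\sqrt nG/\|f\|}$ tends to MP. Thus, for $b>1$, Gaussian equivalence fails even after rescaling.*

Part 1 comes from a statement about general kernels, which may depend on $n$. Let $\lambda_*$ be the $n$-th largest of the $|\lambda_l|$, counted with multiplicities $N_l$. The *head* consists of the degrees with $|\lambda_l|>\lambda_*$, and it has dimension $r<n$. Let $f^{\rm tail}$ be the part of $f$ in the other degrees. The *bulk scale* $s$ is defined by
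$$s^2=\lambda_*^2+\|f^{\rm tail}\|^2/n .$$
For attention, the head is $\{l<L\}$, where $L=\min\{l:N_{\le l}\ge n\}$.

**Theorem 3.2 (General kernels).** *Let $n,d\to\infty$ and $s>0$. Then $\sup_t|g_G(t)-g(t)|\to0$ in probability. Moreover, $F\simeq G$ provided that*
$$\mathbb E\big[(f^{\rm tail})^2;\ |f^{\rm tail}|>\varepsilon ns\big]=o(ns^2)\quad\text{for every }\varepsilon>0.\tag{3.2}$$

When $n\asymp d$ and $\beta$ is fixed, $N_1\lambda_1^2\to\beta^2$ and $\sum_{l\ge2}N_l\lambda_l^2\to e^{\beta^2}-1-\beta^2$, while $\sqrt n\lambda_2\to0$. These are the score and noise terms of Hayase, Collins and Karakida. At exponential context lengths, infinitely many degrees can remain visible at once.

**Corollary 3.3 (Exponentially long contexts).** *Let $(\log n)/d\to\gamma$ and $\beta/\sqrt d\to\beta_0$, both in $(0,\infty)$. Define $\theta\in(0,\pi/2)$ by $2\beta_0=\cos\theta/\sin^2\theta$. With $\mathsf H(x)=(1+x)\log(1+x)-x\log x$, put*
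$$\gamma_-=-\log\sin\theta,\qquad\gamma_+=\mathsf H\Big(\frac{1-\sin\theta}{2\sin\theta}\Big).$$
*Some deterministic rescaling of $\nu_A$ tends to MP if and only if $\gamma_-\le\gamma\le\gamma_+$.*

*If $\gamma>\gamma_+$, define $x,p,q$ by*
$$\mathsf H(x)=\gamma,\qquad p=\frac{1+x}x,\qquad q=\frac{\beta_0}{x+\frac12+\sqrt{(x+\frac12)^2+\beta_0^2}}.$$
*Along any subsequence with $N_L/n\to c_0$, the law $\nu_{A/\lambda_L}$ converges to the law given by (3.1) with*
$$\Psi(u)=c_0\sum_{j\in\mathbb Z}\frac{p^jq^{2j}}{q^{2j}+u^2}.$$
*The mass of this law above $t^2$ is of order $t^{-\log p/\log(1/q)}$ as $t\to\infty$.*

Here $\gamma_-$ is the Chabauty–Shannon–Wyner lower exponent for spherical codes of minimal angle $\theta$, and $\gamma_+$ is the Kabatiansky–Levenshtein upper exponent (see Conway and Sloane, 1999).

**Theorem 3.4 (Unnormalized queries and keys).** *Let $Q,K$ be independent $n\times d$ standard Gaussian matrices. If $\beta$ is fixed and $\log n=o(\sqrt d\log d)$, then $\operatorname{softmax}(\beta QK^\top/\sqrt d)\simeq G$.*

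Section 4 proves Theorem 3.2 and part 1 of Theorem 3.1. The Supplementary Materials contain the solution of the Gaussian model and the remaining proofs.

## 4 Equivalent Random Matrix Models

We pass from $A$ to equation (3.1) through the steps of Table 1.

**Table 1.** Steps of the proof below the threshold.

| Step | Main input | Section |
|---|---|---|
| Replace $A$ by $F$ | Truncated moments of $e^{\kappa T}$ | 4.1 |
| Linearize $F$ and $G$ | Schur complement | 4.3 |
| Compare the linearizations | Fourth moments and rotation invariance | 4.2, 4.4 |
| Return to singular values | Stability of the Gaussian model | 4.5 |

### 4.1 Fluctuation of Normalizer

In this subsection $f$ is the attention kernel. Define $\tau$ by $\mathbb P(T\ge\tau(v))=e^{-v}$. Then $T=\tau(V)$ with $V$ standard exponential.

**Lemma 4.1 (Quantiles).** *The function $\tau$ is concave, and $a_n:=\kappa\tau'(\log n)\to b/2$. The ratio $\tau'(v)/\tau'(\log n)$ tends to $1$ uniformly for bounded $v-\log n$. For fixed $\eta\in(0,\frac12]$, this ratio is eventually at least $1+c\eta$ at $v=\log n-\eta D$.*

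*Proof.* The number $1/\tau'(v)$ is the hazard rate of $T$ at $t=\tau(v)$. It increases because the density of $T$ is log-concave.

Put $u=J(t)$. Since $t(u)^2$ is concave and vanishes at $0$, we have $\sqrt{u/u'}\le t(u)/t(u')\le1$ for $u'\ge u$. Hence (2.1) gives
$$\mathbb P(T\ge t)=(1+O(1/u))\frac{c_de^{-u}}{(d-1)t}.$$
As $u\to\infty$, it follows that $1/\tau'(v)\sim J'(t)$ and $v=u+\frac12\log\min(u,d)+O(1)$. Direct computation gives
$$\frac{d}{du}\log J'(t(u))=\frac{1+t^{-2}}{d-1}\asymp\frac1{\min(u,d)},\qquad J'(t(\log n))\sim2\sqrt d\,\beta_c .$$
In the stated ranges, $\min(u,d)\asymp D$ and $u=v+O(\log D)$. Integrating the derivative proves the claims. ∎

**Lemma 4.2 (Concentration).** *If $p\in\{1,2\}$ and $pb<2$, then for every $\varepsilon>0$,*
$$\mathbb E[f^p;\ f^p>\varepsilon n\,\mathbb Ef^p]=o(\mathbb Ef^p).$$
*In particular, $A\simeq F$ when $b<2$.*

*Proof.* Under the law tilted by $f^p$, the density of $V$ is proportional to $e^{p\kappa\tau(v)-v}$. Fix $R$. By Lemma 4.1, its logarithmic derivative is eventually at most $-c$ on $[\log n-2R,\infty)$, with $c$ independent of $R$. Shifting by $R$ shows that $\{V\ge\log n-R\}$ has tilted probability at most $e^{-cR}$. By Markov's inequality, the event in the statement is contained in $\{V\ge\log(\varepsilon n)\}$. Letting $R\to\infty$ proves the first claim.

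Each $Z_i$ is an average of $n$ independent copies of $f(T)$. Truncation at $\varepsilon n$ leaves variance at most $\varepsilon$ and an $L^1$ error $o(1)$. Thus $Z_i\to1$ in probability. Discard the $o(n)$ exceptional rows and apply (2.4). ∎

### 4.2 A Fourth-Moment Inequality

The next lemma is where high dimension enters. Its point is the gain $e^{-c\min(J,d)}$, which applies to all degrees together.

**Lemma 4.3.** *There are absolute constants $c\in(0,1]$ and $C$ such that, for $d\ge6$ and $|t|<1$,*
$$\sum_{l\ge0}N_lP_l(t)^4\le C\exp\big(J(t)-c\min(J(t),d)\big).$$

*Proof.* Gegenbauer's product formula states that $P_l(t)^2=\mathbb EP_l(Y)$, where $Y=t^2+(1-t^2)u$ and $u$ has density $c_{d-1}(1-u^2)^{(d-4)/2}$. By Parseval's identity, the sum is the squared $L^2$ norm of the density of $Y$ relative to the law of $T$.

Put $m(u)=1+t^2\frac{1-u}{1+u}$. Then $1-Y^2=(1-t^2)(1-u^2)m(u)$, so the sum equals
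$$\frac{c_{d-1}^2}{c_d}\,e^{J(t)}\int_{-1}^1(1-u^2)^{(d-5)/2}\,m(u)^{-(d-3)/2}\,du .$$
Considering $u\le\frac12$ and $u>\frac12$ separately gives $(1-u^2)/m(u)\le(1+t^2/3)^{-1}$. The integrand is therefore at most
$$(1-u^2)^{(d-5)/4}(1+t^2/3)^{-(d-5)/4}.$$
Its integral is at most $Cd^{-1/2}e^{-cdt^2}$. Since $dt^2\asymp\min(J,d)$, the claim follows. ∎

**Lemma 4.4 (Fourth moment).** *There is an absolute $c_1>0$ with the following property. If $k=\sum_lk_lP_l$ satisfies $\|k\|^2\le C/n$ and $\sum_l|k_l|\le e^{o(D)}$, then $\mathbb Ek^4\le e^{-c_1D}/n$ for large $n$.*

*In particular, a kernel $p$ with $\|p\|\le1$ and dimension at most $ne^{o(D)}$ satisfies $\mathbb Ep^4\le ne^{-c_1D}$.*

*Proof.* Hölder's inequality with exponents $2,4,4$ gives
$$k(t)^4\le\Big(\sum_l|k_l|\Big)^2\Big(\sum_l\frac{k_l^2}{N_l}\Big)\Big(\sum_lN_lP_l(t)^4\Big).$$
The middle factor is $\|k\|^2$. Take $c$ from Lemma 4.3. On $\{J\le\log n+cD/2\}$ we obtain $k^2\le e^{-cD/4+o(D)}$. This set contributes at most $e^{-cD/4+o(D)}\|k\|^2$ to $\mathbb Ek^4$. By (2.1), its complement has probability at most $e^{-cD/2}/n$, and $|k|\le e^{o(D)}$ everywhere.

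For the last statement, take $k=p/\sqrt n$ and bound $\sum|k_l|$ by Cauchy–Schwarz. ∎

### 4.3 Linearization

In Sections 4.3–4.5, $f$ is a kernel as in Theorem 3.2.

**Reduction to one scale.** We claim that
$$g(t)\le2(t/s)^{2/3}.\tag{4.1}$$
Put $u=t/g$. If $\lambda_*\ge s/2$, then $\Psi(u)\ge\lambda_*^2/(\lambda_*^2+u^2)$, so $g\le u^2/\lambda_*^2$ and $g^3\le4t^2/s^2$. Otherwise $1\ge\Psi(u)\ge\frac34s^2/(\frac14s^2+u^2)$, so $g\le\sqrt2\,t/s$. Since $g\le1$, both cases give (4.1).

The functions $g_M$ and $g$ are monotone, and $g$ is continuous. Uniform convergence thus follows from convergence at finitely many quantiles of $g$. By (4.1), it suffices to treat deterministic sequences $t\ge cs$. After dividing $f$ by $t$, we may assume that **$t=1$ and $s\le C_0$**, with $C_0\ge1$.

**Regularizing the tail.** Assume (3.2) and put $k=f^{\rm tail}/n$. For $\varepsilon_n\to0$ slowly enough, the truncation $\tilde k=k\mathbf 1_{|k|\le\varepsilon_n}$ satisfies $n\|k-\tilde k\|^2\to0$.

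Let $\tilde\lambda_l$ be the multipliers of $n\tilde k$. Those of $nk$ are bounded by $C_0$. Hence the degrees with $|\tilde\lambda_l|>2C_0$ satisfy $\sum N_l\tilde\lambda_l^2=o(n)$, and so also $\sum N_l|\tilde\lambda_l|=o(n)$. Deleting them changes $\tilde k$ by $o(1)$ uniformly. Finally, convolve with a nonnegative polynomial approximate identity. This increases neither the supremum nor the multipliers.

These operations change $F$ and $G$ by $o(n)$ in expected squared Frobenius norm. By (2.4), when comparing $F$ with $G$ we may therefore write $f=f^{\rm head}+nk$, where $k$ is a polynomial and
$$k(\langle x,x'\rangle)=\frac{\phi(x)^\top\Lambda\phi(x')}n,\qquad\|\Lambda\|\le C,\quad\operatorname{Tr}\Lambda^2\le Cn,\quad\sup|k|\le\varepsilon_n\to0.\tag{4.2}$$
Here $\phi$ stacks finitely many $\phi_l$, including the head, and $\Lambda$ is scalar on each degree. It need not vanish on the head. Let $\Pi$ select the $r$ head coordinates, and let $\Lambda_H$ be the $r\times r$ matrix of multipliers of $f^{\rm head}$.

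**The block matrix.** Attach a feature vector $\xi_v$ to each vertex $v\le2n$. The first $n$ vertices are queries and the others are keys. Define $H_{vj}=\xi_v^\top\Lambda\xi_j/n$ when $v$ and $j$ are on opposite sides, and $H_{vj}=0$ otherwise. Let $W$ be the $2n\times2r$ matrix whose row $v$ is $(\Pi\xi_v,0)/\sqrt n$ for a query and $(0,\Pi\xi_v)/\sqrt n$ for a key. For $E>0$, put
$$\mathcal L(E)=\begin{pmatrix}H-E&W\\W^\top&-\Gamma\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&\Lambda_H^{-1}\\\Lambda_H^{-1}&0\end{pmatrix}.$$
We write $\mathcal L_F$ when $\xi_v=\phi(x_v)$, and $\mathcal L_G$ when the $\xi_v$ are standard Gaussian.

For $M\in\{F,G\}$, the matrix $H+W\Gamma^{-1}W^\top$ is the Hermitization of $M$. Let $n_+$ denote the number of positive eigenvalues. Taking a Schur complement gives
$$n_+(\mathcal L_M(E))=r+\#\{i:s_i(M)>E\}.\tag{4.3}$$
No estimate in the next subsection depends on the size of $\Gamma$.

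### 4.4 Gaussian Replacement

Assume (4.2). Let the $\xi_v$ be independent, each either *spherical* (equal to $\phi(x_v)$) or standard Gaussian. In both cases $\mathbb E\xi_v\xi_v^\top=I$.

Fix $E$, a complex number $z$ with $\delta=\operatorname{Im}z>0$, and a vertex $v$. Let $R$ be the resolvent at $z$ of $\mathcal L(E)$ with row and column $v$ deleted. The deleted column, without its diagonal entry, is $y=B\xi_v$, where $B$ does not depend on $\xi_v$. Put
$$\Sigma=BB^\top,\qquad h=y^\top Ry .$$

**Lemma 4.5 (Quadratic forms).** *We have $\mathbb E|h-\operatorname{Tr}R\Sigma|\to0$, uniformly in $v$ and in the types of the vertices.*

*Proof.* **Step 1 (basic bounds).** We have $B^\top B=\Pi^\top\Pi/n+n^{-2}\sum_j\Lambda\xi_j\xi_j^\top\Lambda$, where $j$ runs over the opposite side. Therefore
$$\mathbb E\|\Sigma\|_F^2\le\frac{2r}{n^2}+\frac{2}{n^4}\Big(3n(\operatorname{Tr}\Lambda^2)^2+n^2\operatorname{Tr}\Lambda^4\Big)\le\frac Cn.\tag{4.4}$$

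Every fixed moment of $|y|$ is bounded. Indeed, suppose $v$ is spherical. Given $x_v$, the vertex entries of $y$ are independent with second moments $O(1/n)$, and each is either Gaussian or bounded by $\varepsilon_n$. The head part has squared norm $r/n$. Rosenthal's inequality then gives the claim. If $v$ is Gaussian, each of the $O(n)$ entries has $L^p$ norm $O(n^{-1/2})$, which again gives the claim. These bounds persist if a second vertex is deleted.

If $v$ is Gaussian, the conditional variance of $h$ is at most $2\delta^{-2}\|\Sigma\|_F^2$, and (4.4) proves the lemma. From now on, let $\xi_v=\phi(x)$.

**Step 2 (deleting a second vertex).** A superscript $(j)$ indicates that vertex $j\ne v$ is also deleted. Let $c_j$ be column $j$ of $\mathcal L(E)$ without its entries $v$ and $j$. Put
$$u_j=(y^{(j)})^\top R^{(j)}c_j,\qquad\omega_j=y_j-u_j .$$
The Schur formula gives $(Ry)_j=R_{jj}\omega_j$ and
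$$\Delta_j:=h-h^{(j)}=\omega_j\,(Ry)_j.\tag{4.5}$$
Given the other $2n-2$ features, $y^{(j)}$ and $c_j$ are independent. Their second-moment matrices $\Sigma_1,\Sigma_2$ satisfy (4.4). Hence
$$\mathbb E|u_j|^2\le\delta^{-2}\,\mathbb E\|\Sigma_1\|_F\|\Sigma_2\|_F\le C/n .$$
It follows that $\mathbb E|\omega|^2\le C$, where $\omega=(\omega_j)_j$.

**Step 3 (overlap of two columns).** Let $x'$ be an independent copy of $x$, and put $X_j=y_j(x)y_j(x')$. Then
$$K(x,x'):=\langle y(x),y(x')\rangle=\bar K+\sum_j\big(X_j-\mathbb E[X_j\mid x,x']\big),$$
where $\bar K=\phi(x)^\top(\Pi^\top\Pi+\Lambda^2)\phi(x')/n$. The matrix $\Pi^\top\Pi+\Lambda^2$ has bounded norm and trace $O(n)$. Lemma 4.4 therefore gives $\mathbb E\bar K^4=o(1/n)$.

The fourth moment of the centered sum is at most
$$16\sum_j\mathbb EX_j^4+3\,\mathbb E\Big(\sum_j\mathbb E[X_j^2\mid x,x']\Big)^2 .$$
The Gaussian vertices contribute $O(n^{-2})$. For a spherical vertex on the opposite side, $\mathbb EX_j^4=(\mathbb Ek^4)^2\le C\varepsilon_n^4/n^2$. The sum of $\mathbb E[X_j^2\mid x,x']$ over spherical vertices is bounded by $C\varepsilon_n^2$ and has mean $O(1/n)$, so its second moment is $o(1/n)$. Thus $\mathbb EK^4+\sum_j\mathbb EX_j^4=o(1/n)$.

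Put
$$K_j=K-X_j=\langle y^{(j)}(x),y^{(j)}(x')\rangle,\qquad m_j(x)=\int K_j(x,x')^4\,d\sigma(x').$$
We have shown that $\mathbb E\max_jm_j(x)=o(1/n)$. Choose $\zeta_n\to0$ so that $\max_jm_j(x)\le\zeta_n/n$ with probability tending to one.

**Step 4 (no vertex has a large influence).** Fix $\varepsilon>0$ and $j$, and condition on all features except $\xi_v$. Let
$$\Omega=\{x:\ m_j(x)\le\zeta_n/n,\ |u_j(x)|>\varepsilon\},\qquad\mu=\sigma(\Omega).$$
Multiply $u_j(x)$ by its conjugate phase and integrate over $\Omega$. The Cauchy–Schwarz and Hölder inequalities give
$$\varepsilon^2\mu^2\le\frac{|c_j|^2}{\delta^2}\int_\Omega\int_\Omega|K_j|\le\frac{|c_j|^2}{\delta^2}\,\mu^{7/4}\Big(\frac{\zeta_n}n\Big)^{1/4}.$$
Hence $\mu\le(\zeta_n/n)\,(|c_j|/\varepsilon\delta)^8$. Take expectations using Step 1, and sum over $j$. This shows that $\max_j|u_j|\to0$ in probability. The same holds for $\max_j|y_j|$, and therefore for $\max_j|\omega_j|$.

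**Step 5 (martingale and symmetry).** Let $\mathbb E_j$ condition on $x$ and the features with index at most $j$. Since $h^{(j)}$ does not depend on $\xi_j$,
$$h-\mathbb E[h\mid x]=\sum_{j\ne v}(\mathbb E_j-\mathbb E_{j-1})\Delta_j .$$
Split $\Delta_j$ according to whether $|\omega_j|\le\varepsilon$. By (4.5) and $|Ry|\le|y|/\delta$, the small parts form a martingale whose second moment is at most $\varepsilon^2\delta^{-2}\mathbb E|y|^2$. The large parts contribute at most
$$2\delta^{-1}\,\mathbb E\big[|\omega|\,|y|;\ \max_j|\omega_j|>\varepsilon\big]$$
in $L^1$. This tends to zero by Hölder's inequality and Steps 1, 2 and 4. Thus $h-\mathbb E[h\mid x]\to0$ in $L^1$.

A rotation of the sphere acts on the features by an orthogonal matrix that preserves each degree. It preserves the laws of both types of features. Applying it to all features conjugates $\mathcal L(E)$ by an orthogonal matrix that fixes the vertex coordinates, so $h$ is unchanged. Hence $\mathbb E[h\mid x]=\mathbb Eh$.

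Finally, $\operatorname{Tr}R\Sigma=\int h\,d\sigma(x)$. By Jensen's inequality, this is also within $o(1)$ of $\mathbb Eh$ in $L^1$. ∎

**Lemma 4.6 (Comparison).** *For fixed $E,\eta>0$,*
$$n_+(\mathcal L_G(E)-\eta)-o_{\mathbb P}(n)\le n_+(\mathcal L_F(E))\le n_+(\mathcal L_G(E)+\eta)+o_{\mathbb P}(n).\tag{4.6}$$

*Proof.* For a symmetric matrix with eigenvalues $\mu_a$, define the smoothed count
$$\mathcal N_z=\sum_a\Big(1+\frac1\pi\arg(\mu_a-z)\Big),\qquad\arg\in(-\pi,0).$$
By the Schur determinant formula, restoring vertex $v$ increases $\mathcal N_z$ by
$$1+\pi^{-1}\arg(-E-z-h)\in(0,1).$$
The branch is identified by letting $\operatorname{Im}z\to\infty$. This expression is Lipschitz in $h$ on $\{\operatorname{Im}h\ge0\}$.

By Lemma 4.5, changing the type of one vertex changes $\mathbb E\mathcal N_z$ by $o(1)$. Bounded differences give $\operatorname{Var}\mathcal N_z=O(n)$. After $2n$ replacements,
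$$\mathcal N_z(\mathcal L_F)-\mathcal N_z(\mathcal L_G)=o_{\mathbb P}(n).$$
For $z=-\eta/2+i\delta$, the count $\mathcal N_z(\mathcal L)$ lies between $n_+(\mathcal L)$ and $n_+(\mathcal L+\eta)$, up to an error $Cn\delta/\eta$. Letting $\delta\to0$ proves the upper bound. Taking $z=\eta/2+i\delta$ proves the lower bound. ∎

### 4.5 Stability of the Gaussian Model

The shift in (4.6) also perturbs $\Gamma$, whose entries may be far smaller than $\eta$. We show that its effect is no larger than that of a small shift of $E$. Of (4.2), only the bound on $\operatorname{Tr}\Lambda^2$ is needed.

**Lemma 4.7 (Stability).** *For each $\varepsilon>0$ there is $\eta>0$ with the following property. If $\varepsilon<E<1/\varepsilon$ and $n$ is large, then with probability at least $1-\varepsilon$,*
$$n_+(\mathcal L_G(E)+\eta)\le n_+(\mathcal L_G(E-\varepsilon))+\varepsilon n,$$
$$n_+(\mathcal L_G(E)-\eta)\ge n_+(\mathcal L_G(E+\varepsilon))-\varepsilon n .$$

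*Proof.* Put $H'=H-E+\varepsilon$. We have $\mathbb E\|H\|_F^2\le Cn$. Each block of $W$ consists of $r<n$ columns of a normalized square Gaussian matrix, whose limit law MP has no atom at zero. Hence there are $c,C'>0$, depending on $\varepsilon$, such that with probability at least $1-\varepsilon/2$,
$$|Wq|\ge c|q|,\qquad|H'Wq|\le C'|Wq|$$
for all $q$ in a subspace of codimension at most $\varepsilon n$.

Let $\mathcal Q_E(p,q)$ be the quadratic form of $\mathcal L_G(E)$. For such $q$ and a sufficiently small constant $a>0$,
$$\begin{aligned}\mathcal Q_{E-\varepsilon}(p+aWq,q)-\mathcal Q_E(p,q)&=\varepsilon|p|^2+2a|Wq|^2+2a\,p^\top H'Wq+a^2(Wq)^\top H'Wq\\&\ge\tfrac\varepsilon2|p|^2+ac^2|q|^2 .\end{aligned}$$
The change of variables is invertible. The first inequality follows with $\eta=\min(\varepsilon/2,ac^2)$. Reversing the signs of $a$ and $\varepsilon$ gives the second. ∎

### 4.6 Proof of Theorems

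*Proof of Theorem 3.2.* We use the reductions of Section 4.3 and the identity
$$1-g_M(1)=\int_0^\infty\frac{\#\{i:s_i(M)>E\}}n\,\frac{2E\,dE}{(1+E^2)^2}.\tag{4.7}$$
Assume (3.2). By (4.3) and Lemmas 4.6 and 4.7, the count for $F$ at $E$ lies between the counts for $G$ at $E\pm\varepsilon$, up to an error whose mean is eventually $O(\varepsilon n)$. The weight in (4.7) has bounded variation. Integration gives $\limsup\mathbb E|g_F(1)-g_G(1)|\le C\varepsilon$ for every $\varepsilon$.

It remains to show that $g_G(1)-g(1)\to0$, without assuming (3.2). Discarding sufficiently high degrees changes both terms by $o(1)$, so we may take $f$ polynomial.

Take $\eta\le\varepsilon$ as in Lemma 4.7, and cap the absolute values of the head multipliers at $1/\eta$. Call the resulting model $G'$, and let $g'$ be its solution of (3.1) at $t=1$. Capping changes $\Gamma$ by at most $\eta$ in norm. Thus (4.6) holds with $G'$ in place of $F$, and as above,
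$$\limsup\mathbb E|g_{G'}(1)-g_G(1)|\le C\varepsilon .$$
Capping lowers $\Psi(u)$ by at most $\eta^2u^2$. Therefore
$$0\le g'-g(1)\le\min(g',\eta^2/g'^2)\le\eta^{2/3}.$$
Finally, $g_{G'}(1)-g'\to0$ by Lemma A.1. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1, part 1.* Put $p=f^{\rm tail}/\|f^{\rm tail}\|$. By Lemma 4.2, Theorem 3.2 and the bound $\|f^{\rm tail}\|^2\le ns^2$, it suffices to prove
$$\mathbb E[p^2;\ p^2>\varepsilon n]\to0\quad\text{for every }\varepsilon>0.\tag{4.8}$$
This property is stable under perturbations that are $o(1)$ in $L^2$. It holds for $f/\|f\|$ by Lemma 4.2, and it holds for any kernel with fourth moment $o(n)$. We show that $p$ is close to a kernel of one of these two kinds.

Let $\pi_l=N_l\lambda_l^2/\|f\|^2$ and $\rho_l=\pi_{l+1}/\pi_l$. By (2.2) and (2.3), $\rho_l$ is the product of $(l+d-2)/(l+1)$ and a nonincreasing sequence. Take an integer $m\ge1$ and put $L'=L+3m$. For $i<L$ and $j>L'$,
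$$\frac{\pi_i\pi_j}{\pi_{i+m}\pi_{j-m}}\le\Big(\frac{\rho_{L+2m}}{\rho_{L+m}}\Big)^m\le\exp\Big(-\frac{m^2(d-3)}{(L+2m+1)(L+m+d-2)}\Big)=:\vartheta .$$
Summing over $i$ and $j$ gives
$$\pi(l<L)\,\pi(l>L')\le\vartheta\,\pi(l\ge L).\tag{4.9}$$

We now choose $m$ so that $\vartheta\to0$ and every unit-norm kernel of degree at most $L'$ has fourth moment $o(n)$.

*Case $L\le(\log n)/20$.* Take $m=\lfloor(\log n)/20\rfloor$. Then $\vartheta\le e^{-c\min(m,d)}$. Beckner's (1992) inequality states that a spherical polynomial of degree at most $L'$ has $L^4$ norm at most $3^{L'/2}$ times its $L^2$ norm. The fourth moment is therefore at most $9^{L'}\le\sqrt n$.

*Case $L>(\log n)/20$.* By (2.2),
$$e^{20L}>n>\binom{L+d-2}{L-1}\ge\max\Big\{\Big(1+\frac{d-1}{L-1}\Big)^{L-1},\ 2^{\min(L,d)-1}\Big\}.$$
Hence $d\le CL$ and $D\asymp d$. Take $m=\lceil Ld^{-1/4}\rceil$, so that $\vartheta\le e^{-c\sqrt d}$. Since $N_{\le l+1}/N_{\le l}\le1+d/l$, we have $N_{\le L'}\le ne^{Cd^{3/4}}=ne^{o(D)}$. Lemma 4.4 applies.

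If $\pi(l<L)\le\sqrt\vartheta$, then $p$ is within $o(1)$ of $f/\|f\|$. Otherwise, (4.9) shows that $p$ is within $o(1)$ of its projection onto the degrees at most $L'$. In both cases (4.8) follows. ∎

## 5 Discussion

### 5.1 Threshold in the Inverse Temperature

If $d\gg\log n$, then $\beta_c\sim\sqrt{\frac12\log n}$, which is the order predicted by Hayase, Collins and Karakida. If $d\ll\log n$, then $\beta_c\sim\frac12\sqrt d\,n^{2/(d-1)}$, which has the power of $n$ found by Bruno et al. for a single row. A small head dimension thus enlarges the Gaussian phase. In every regime the normalizers concentrate up to $2\beta_c$. The breakdown at $\beta_c$ is caused by large individual entries.

### 5.2 Scope

Our results concern the bulk and do not control $o(n)$ outliers. They require independent queries and keys, and $d\to\infty$. For unnormalized queries and keys we treat only the range of Theorem 3.4. Its proof discards the factors $(|Q_{i\cdot}|/\sqrt d)^{L-1}$, which no longer tend to one when $L\asymp\sqrt d$.

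## 6 Conclusion

For normalized random attention, a diverging head dimension is enough for Gaussian equivalence at any context length, provided that $\beta/\beta_c$ stays below one. Equation (3.1) then describes the bulk at all scales. Above the threshold, the limit law depends only on $\beta/\beta_c$.

# Supplementary Materials

## A The Gaussian Model with Bounded Multipliers

**Lemma A.1.** *Let $f$ be a polynomial kernel with $\max_l|\lambda_l|\le C$ and $\|f\|^2\le Cn$. Then $g_G(1)-g(1)\to0$ in probability.*

*Proof.* List the multipliers with multiplicity and write $G=\sum_a\lambda_au_av_a^\top$, with independent $u_a,v_a\sim\mathcal N(0,I_n/n)$. Put $\bar g=\mathbb Eg_G(1)$. Jensen's inequality gives $\bar g\ge1/(1+C)$. Resampling the features of one vertex has rank one, so $\operatorname{Var}g_G(1)=O(1/n)$.

Let $G_a=G-\lambda_au_av_a^\top$, and set
$$\alpha_a=u_a^\top(1+G_aG_a^\top)^{-1}u_a,\qquad\alpha_a'=v_a^\top(1+G_a^\top G_a)^{-1}v_a,$$
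$$\zeta_a=u_a^\top G_a(1+G_a^\top G_a)^{-1}v_a+i\sqrt{\alpha_a\alpha_a'}.$$
The rank-two determinant formula, applied to $\left(\begin{smallmatrix}I&G\\-G^\top&I\end{smallmatrix}\right)$, gives
$$\det(1+G^\top G)=\det(1+G_a^\top G_a)\,|1+\lambda_a\zeta_a|^2 .$$
Applying $\sum_a\lambda_a\partial_{\lambda_a}$ to the logarithm yields
$$n(1-g_G(1))=\sum_a\operatorname{Re}\frac{\lambda_a\zeta_a}{1+\lambda_a\zeta_a}.$$
The symmetry $u_a\mapsto-u_a$ sends $\zeta_a$ to $-\bar\zeta_a$. Hence
$$1-\bar g=\frac1n\sum_a\lambda_a^2\,\mathbb E\operatorname{Re}\frac{-\zeta_a^2}{1-\lambda_a^2\zeta_a^2}.$$

Given $G_a$, the three forms defining $\zeta_a$ have variance $O(1/n)$. Also $|g_{G_a}(1)-g_G(1)|\le1/n$. Thus $\zeta_a-i\bar g\to0$ in probability, uniformly in $a$.

For uniform integrability, note that $|1\pm\lambda_a\zeta_a|\ge\operatorname{Im}\zeta_a/|\zeta_a|$ and $|\zeta_a|^2\le2|u_a|^2|v_a|^2$. Jensen's inequality gives $\alpha_a\ge|u_a|^4/(|u_a|^2+|G_a^\top u_a|^2)$, and similarly for $\alpha_a'$. The integrand is therefore bounded by
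$$4\big(|u_a|^2+|G_a^\top u_a|^2\big)\big(|v_a|^2+|G_av_a|^2\big).$$
Each factor is a nonnegative Gaussian polynomial of bounded degree and bounded mean, so all its moments are bounded.

We conclude that $\bar g+\Psi(1/\bar g)=1+o(1)$. The left side has slope at least one in $\bar g$, so $\bar g-g(1)\to0$. ∎

## B At and Above the Threshold

Let $f$ be the attention kernel. Put $U=ne^{-V}$, which is uniform on $(0,n)$, and let $U_{ij}$ be its value at $T=\langle x_i,x_{n+j}\rangle$. Then
$$A_{ij}=\frac{w(U_{ij})}{\sum_kw(U_{ik})},\qquad w(u)=\exp\big(\kappa\tau(\log(n/u))-\kappa\tau(\log n)\big).$$
By concavity and Lemma 4.1,
$$w(u)\le u^{-a_n},\qquad w(u)\to u^{-b/2}\ \text{ locally uniformly if }b<\infty.\tag{B.1}$$

### B.1 The Gaussian Model for $b\ge1$, and the Case $b=1$

Assume $b\ge1$, and let $f_0$ be any kernel that agrees with $f$ on $\{V\le\log n\}$. Fix a small $\eta<c_1/2$.

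By Lemma 4.1, the logarithmic derivative of $e^{2\kappa\tau(v)-v}$ is eventually at least $c\eta$ for $v\le\log n-\eta D$. Shifting by $\eta D$ gives
$$\mathbb E[f_0^2;\ V\le\log n-2\eta D]=o(\|f_0\|^2).$$
On the other hand, let $p$ be a unit-norm kernel of dimension $O(n)$. Lemma 4.4 and Cauchy–Schwarz give
$$\mathbb E[p^2;\ V>\log n-2\eta D]\le e^{(2\eta-c_1)D/2}\to0 .$$
Thus $\mathbb E[pf_0]=o(\|f_0\|)$. In other words, any set of degrees of dimension $O(n)$ carries a vanishing fraction of $\|f_0\|^2$.

Normalize $\|f_0\|^2=n$. The last conclusion applies to the head of $f_0$. It also applies to the degrees whose multipliers exceed a fixed $\varepsilon$ in absolute value. Hence $\Psi(u)\to u^{-2}$, and by Theorem 3.2 the Gaussian model of $f_0$ has limit MP. Taking $f_0=f$ proves the assertion about $G$ in Theorem 3.1.

Now let $b=1$, and take $f_0=f\mathbf 1_{U\ge\delta_n}$. By (B.1), $\int_1^nw^2\to\infty$. If $\delta_n\to0$ slowly enough, then $w(\delta_n)^2=o(\int_1^nw^2)$, that is, $\sup f_0^2=o(n\|f_0\|^2)$. Since the head is negligible in $L^2$, the kernel $f_0$ satisfies (3.2). Its matrix differs from $F$ in $n\delta_n=o(n)$ entries on average. Theorem 3.2, Lemma 4.2 and (2.4) prove part 2, with $t_n=\|f_0\|/\sqrt n$. ∎

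### B.2 The Case $b>1$

Put $a=b/2$. We compare $A$ with an *independent model*, built from i.i.d. uniform variables $U_{ij}$ on $(0,n)$ as follows.

- If $a\le1$, its entries are $U_{ij}^{-a}$.
- If $1<a<\infty$, these entries are divided by their row sums.
- If $a=\infty$, each row is the indicator of its smallest $U_{ij}$.

The limit of this model is $\nu^{(2/b)}$ for finite $b$. For $b=\infty$, its squared singular values are the occupation numbers of $n$ balls in $n$ bins, so the limit is Poisson(1).

Let $A^R$ be obtained by applying the same three rules to the attention variables $U_{ij}$, keeping only those in $[1/R,R]$. Empty rows are set to zero. Take $t_n^{-1}=\int_1^nw$ if $a\le1$, and $t_n=1$ otherwise.

**Step 1 (truncation).** We claim that each row of $A/t_n-A^R$ tends to zero in Euclidean norm, in probability, as $n\to\infty$ and then $R\to\infty$.

Within a row the $U_{ij}$ are independent. The probability that some $U_{ij}<1/R$ is at most $1/R$. For finite $a$, (B.1) gives
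$$\mathbb E\sum_jw(U_{ij})^2\mathbf 1_{U_{ij}>R}\le\int_R^\infty u^{-2a_n}du,$$
which vanishes in the double limit because $a>\frac12$. It remains to control the row sums.

- If $a\le1$, the terms with $U_{ij}\le1$ have a tight sum. The other terms have mean $t_n^{-1}\to\infty$ and bounded variance. Thus $t_n\sum_jw(U_{ij})\to1$.
- If $1<a<\infty$, the terms with $U_{ij}>R$ have mean at most $\int_R^\infty u^{-a_n}du$. The sum of the remaining terms is bounded away from zero in probability.

If $a=\infty$, let $U_*$ be the row minimum. On $\{U_*\in[1/R,R]\}$, concavity and Lemma 4.1 give $w(u)/w(U_*)\le(u/U_*)^{-a_n/2}$ for $u\ge U_*$. The sum $\sum_j(U_{ij}/U_*)^{-2}$ is tight, and the ratio of the two smallest $U_{ij}$ stays away from one in probability. Since $a_n\to\infty$, the row concentrates on its minimum. This proves the claim.

The same claim holds for the independent model. By (2.4), it suffices to compare the two truncated models for fixed $R$.

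**Step 2 (local convergence).** Join query $i$ to key $j$ when $U_{ij}\in[1/R,R]$, and mark the edge with $U_{ij}$. Along the edges of any fixed tree, the $U_{ij}$ are exactly independent. This follows by removing leaves and using rotation invariance.

The edge indicator has multipliers $\chi_l=\mathbb E[P_l(T);\,1/R\le U\le R]$, and $|\chi_l|\le R/n$. On this event, $J(T)\le\log(nR)$ by (2.1). Jensen's inequality and Lemma 4.3 give
$$\sum_lN_l\chi_l^4\le C_R\,n^{-3}e^{-cD}.$$
For each $k\ge2$, the expected number of $2k$-cycles through a given vertex is therefore at most
$$n^{2k-1}\sum_lN_l\chi_l^{2k}\le C_{R,k}\,e^{-cD}\to0 .$$

Consider the probability that a rooted neighborhood is a given tree, with marks in given sets. It is the expected number of embeddings of that tree, weighted by the probability that the inner vertices have no further neighbor. Extra edges within the tree create cycles and are negligible.

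The neighbors of an inner vertex lie in a subset of the sphere of measure $(R-1/R)/n$. A new vertex in the intersection of two such subsets would close a cycle. By the cycle bound, these intersections have mean measure $o(1/n)$. The weight thus tends to $\exp(-(R-1/R)\,\#\{\text{inner vertices}\})$, exactly as in the independent model. The two marked graphs have the same local limit.

**Step 3 (spectra).** Delete the vertices whose degree exceeds a large constant. This is a perturbation of small relative rank. The remaining matrices have bounded norm, and their spectral moments are averages of bounded, almost everywhere continuous local functions. Hence the expected spectral laws of the two truncated models have the same limit.

Resampling one $x_v$ changes $A^R$ by a matrix whose rank is at most one plus the old and new degrees of $v$. The Efron–Stein inequality gives $\operatorname{Var}g_{A^R}(t)=O(1/n)$. This proves parts 3 and 4 of Theorem 3.1.

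These limits have unbounded support, so none of them is a dilation of MP. This completes the proof of Theorem 3.1. ∎

## C Exponentially Long Contexts

*Proof of Corollary 3.3.* The formula for $\beta_c$ shows that $b>1$, $b=1$ and $b<1$ correspond to $\gamma<\gamma_-$, $\gamma=\gamma_-$ and $\gamma>\gamma_-$. Also $\gamma_-<\gamma_+$, because $\mathsf H(x)>\log(1+2x)$ for $x>0$. By Theorem 3.1, it remains to compute $\Psi$ when $\gamma>\gamma_-$.

Define $x,p,q$ as in the statement. By (2.2), $L/d\to x$ and $N_L\asymp n$. By (2.2) and (2.3), for each fixed $j\in\mathbb Z$,
$$N_{L+j}/N_L\to p^j,\qquad\lambda_{L+j}/\lambda_L\to q^j .$$
The number $pq^2$ is strictly decreasing in $x$. Since $1/q-q=(1+2x)/\beta_0$, it equals one exactly when $\beta_0=(1+2x)\sqrt{x(1+x)}$. This means $1+2x=1/\sin\theta$, or $\gamma=\gamma_+$.

Suppose $\gamma\le\gamma_+$. Then $\sum_{j\ge0}(pq^2)^j=\infty$, so $\lambda_{L+j}=o(s)$ for every fixed $j$. The degrees below $L-j$ have dimension $O(p^{-j}n)$. Hence the head contributes $o(1)$ to $\Psi(su)$, and the tail contributes $u^{-2}+o(1)$. The limit is MP.

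Suppose $\gamma>\gamma_+$, so that $pq^2<1$. The monotonicity of the ratios in (2.2) and (2.3) gives geometric domination in both directions. Thus $\Psi(\lambda_Lu)$ converges to the stated series.

Put $\alpha=\log p/\log(1/q)\in(0,2)$. The series is of order $u^{-\alpha}$. So the limit is a probability law on $(0,\infty)$, and $1-g(t)\asymp t^{-\alpha}$ for large $t$. Let $m(t)$ be its mass above $t^2$. Then $m(t)\le2(1-g(t))\le Ct^{-\alpha}$. Splitting the integral in (4.7) at $E=\delta$ gives
$$1-g(t)\le m(\delta t)+C\delta^{2-\alpha}t^{-\alpha}.$$
A small fixed $\delta$ yields the matching lower bound on $m$. ∎

## D Unnormalized Queries and Keys

*Proof of Theorem 3.4.* Here $b=0$. Since $N_{\le l}\ge(d/l)^l$, the assumption on $n$ gives $L=o(\sqrt d)$.

Write the queries and keys as $\sqrt d\,e^{\eta_v}x_v$. The $\eta_v$ are independent of the $x_v$, and $\sqrt d\,\eta_v$ is tight. Put
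$$y=\eta_i+\eta_{n+j},\qquad t=\langle x_i,x_{n+j}\rangle,\qquad\widehat F_{ij}=\frac{\exp(\kappa e^yt)}{n\,\mathbb Ee^{\kappa T}}.$$
Given a query, its scores are i.i.d. centered Gaussians whose variance tends to one in probability. Hence each row sum of $\widehat F$ tends to one in probability, and the softmax matrix is $\simeq\widehat F$. By (4.1) and monotonicity, it suffices to compare $\widehat F$ with $F$ at scales at least $cs$.

Discard the rows and columns with $|\eta_v|>R/\sqrt d$. Their proportion is small for large fixed $R$. Multiply the remaining entries of $\widehat F$ by $e^{-(L-1)y}$. This multiplies rows and columns by factors $1+o(1)$, which is harmless by (2.4).

The Bessel series gives
$$e^{-(L-1)y}\exp(\kappa e^yt)=\sum_lb_l\,\psi_l(y)\,N_lP_l(t),$$
where, in rising-factorial notation,
$$b_l=\frac{(\kappa/2)^l}{(d/2)_l},\qquad\psi_l(y)=e^{(l-L+1)y}\sum_{m\ge0}\frac{(\kappa^2e^{2y}/4)^m}{m!\,(d/2+l)_m}.$$
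Setting $y=0$ recovers $F$. For complex $|y|\le1$ we have $|\psi_l(y)|\le Ce^{|l-L+1|}$.

Put $v_l=N_lb_l^2$. By (2.2), $v_{l+1}/v_l\le\beta^2/(l+1)$ for all $l$, and $v_{l+1}/v_l\ge\beta^2/(2l+2)$ for $l\le L$. Also $v_L\le CN_L\lambda_L^2\le Cns^2$. We estimate the effect of replacing $\psi_l(y)$ by $\psi_l(0)$. Given the radii, different degrees are orthogonal.

For $l\ge L-1$, Cauchy's estimate bounds the total mean square error by
$$\frac Cd\sum_{l\ge L-1}v_le^{2(l-L+1)}\le\frac{Cv_{L-1}}d\le\frac{CL}d\,v_L .$$

For $l=L-1-j$ with $j\ge1$, subtract the Taylor polynomial of degree $j$ of $\psi_l(y)-\psi_l(0)$. As a polynomial in the sum of a row variable and a column variable, it is a sum of at most $j+1$ products. The subtracted matrices therefore have total rank at most
$$\sum_{j\ge1}(j+1)N_{L-1-j}\le\frac{CL}d\,N_{L-1}=o(n).$$
By Cauchy's estimate, the remainders have total mean square at most
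$$\sum_{j\ge1}v_{L-1-j}(C/d)^{j+1}\le v_L\sum_{j\ge1}(CL/d)^{j+1}=o(v_L).$$

After these reductions, $\widehat F-F$ is the sum of a matrix of rank $o(n)$ and a matrix with expected squared Frobenius norm $o(v_L)=o(ns^2)$. Apply (2.4) and let $R\to\infty$. This gives $\widehat F\simeq F\simeq G$. ∎
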